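# Which Exposure Contrasts Are Causal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillovers are usually reported by comparing mean outcomes across values of an exposure mapping. Leung (2024) shows that such a contrast can have the wrong sign, and that it cannot when treatments are independent and the exposure counts treated neighbors. We prove a converse. Take any formula with infinitely many values that is computed from the network of treated neighbors. Either it is a nondecreasing function of their number, or some independent assignment turns an effect of $+1$ into a contrast arbitrarily close to $-1$. When neighbors have types, only counts with fixed integer exchange rates survive, up to rounding, and we determine exactly which binned weighted counts are causal. We then show that approximate causality is far more common. For every sum of monotone terms and every positively associated assignment, we bound the weight that a contrast places on non-causal comparisons, at a sharp rate. The bound applies to weighted and nonlinear exposures, cluster designs, and selection by games of complete information. None of the results restricts interference.

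**JEL Codes:** C21, C31, D85

**Keywords:** interference, exposure mappings, sign reversals, association, Stein's method

## 1 Introduction

Suppose each of $n$ units receives a binary treatment, and the outcome $Y_i=Y_i(D)$ of unit $i$ may depend on the whole assignment vector $D\in\{0,1\}^n$. Applied work compresses $D$ into an *exposure* $T_i$ and compares mean outcomes at two of its values, given controls $\mathcal C_i$. The resulting estimand is the *exposure contrast*
$$
\frac1n\sum_{i=1}^n\big(E[Y_i\mid T_i=t,\mathcal C_i]-E[Y_i\mid T_i=t',\mathcal C_i]\big),\qquad t>t'.
$$

Under unconfoundedness this is an average of differences $Y_i(d)-Y_i(d')$. Following Leung (2024), call a difference *clean* if $d\ge d'$, so that it is the effect of treating additional units, and *forbidden* otherwise. Forbidden comparisons can make the contrast negative even though treatment raises every outcome. Leung proves that they can be excluded when treatments are independent and $T_i$ counts treated neighbors. He also gives an example showing that neither hypothesis can simply be dropped.

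Much of practice lies outside this case. Miguel and Kremer (2004) count the pupils in nearby treated schools, which weights each school's treatment by its size. Market access (Donaldson and Hornbeck, 2016) is nonlinear in the treatments. Yuan, Altenburger and Kooti (2021) count treated network motifs. Treatments are also correlated whenever units coordinate their take-up. We ask which of these contrasts are causal, and how far from causal the others can be.

Our first results show that exact causality essentially characterizes counts. A formula that uses the links among treated neighbors admits a full sign reversal, unless the links matter only for reaching its top value (Theorem 1). If neighbors have types and the formula keeps responding to each type, it must exchange types at fixed integer rates (Theorem 2). For a weighted count grouped into bins of equal width, a divisibility condition on the weights is necessary and sufficient (Theorem 3).

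Our last result shows that reversals are nevertheless small in large neighborhoods. Let the exposure be any sum of monotone terms, and let treatments be positively associated. Then the weight on forbidden comparisons is at most
$$
C(\delta+\rho)/\pi
$$
for a universal constant $C$ (Theorem 4). Here $\delta$ is the largest contribution of a local group of terms, in standard deviations of the exposure. The quantity $\rho$ is the share of its variance due to non-local covariances, and $\pi$ is the probability of the rarer exposure value. The dependence on both $\delta$ and $\rho$ is sharp.

**Related Literature.** Exposure mappings are due to Manski (2013) and Aronow and Samii (2017). Sävje (2024) proposes using them to define estimands without assuming that they describe interference. The closest work is Leung (2024), from which we take the notion of a clean comparison. Owusu and Avila Márquez (2026) study how dependent assignment biases estimands of direct effects. Park and Yang (2026) interpret estimands based on a misspecified exposure as best approximations. Borusyak and Hull (2023) study linear estimators for treatments given by a formula. These papers do not characterize the exposures whose contrasts preserve signs.

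Leung's theorem rests on the monotonicity theorem of Efron (1965). Saumard and Wellner (2018) and Kahn and Neiman (2010) study that property for sums of dependent variables. We vary the statistic being conditioned on. Our necessity proofs reduce the question to the nesting of optimal sets, a property familiar from greedy optimization (Dress and Terhalle, 1995).

Theorem 4 uses Stein's method (Chen, Goldstein and Shao, 2011) and a covariance comparison of Newman (1980). Normal approximation under association is well studied (Birkel, 1988; Goldstein and Wiroonsri, 2018). Our step is to keep an arbitrary monotone outcome inside the Stein identity and to use the sign of the Stein solution.

**Outline.** Section 2 defines the weight on forbidden comparisons. Section 3 treats exposures computed from a network, Section 4 weighted counts, and Section 5 sums of many small terms. Section 6 concludes. The appendices contain the proofs.

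## 2 Setup

We maintain unconfoundedness.

**Assumption UC.** For every $i$, the potential outcomes $Y_i(\cdot)$ are independent of $D$ given $\mathcal C_i$.

The contrast is an average over units, so we study one term at a time. Fix a unit, the *ego*, and a value of its controls, and let all probabilities be conditional on that value. Write $T$ for the ego's exposure, a real function of $D$, and $Y(d)$ for its mean potential outcome. By Assumption UC, the ego's contrast is
$$
\tau(t,t')=E[Y(D)\mid T=t]-E[Y(D)\mid T=t'].
$$
We always take $t>t'$ to have positive probability. The function $Y$ is unrestricted.

If $(D_t,D_{t'})$ is any coupling of the laws of $D$ given $T=t$ and given $T=t'$, then $\tau(t,t')=E[Y(D_t)-Y(D_{t'})]$.

**Definition 1.** The *forbidden share* $\eta(t,t')$ is the minimum of $P(D_t\not\ge D_{t'})$ over all such couplings. The contrast is *causal* if $\eta(t,t')=0$.

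A causal contrast is thus a convex average of clean comparisons, with weights that do not depend on $Y$. By Strassen's (1965) theorem, which here is the max-flow min-cut theorem,
$$
\eta(t,t')=\max\{-\tau(t,t'):\ Y\text{ nondecreasing},\ 0\le Y\le 1\}. \tag{1}
$$
The forbidden share is therefore also the size of the worst sign reversal.

We use two restrictions on the assignment mechanism.

**Assumption CI.** The components of $D$ are independent, with treatment probabilities in $(0,1)$ that may differ across units.

**Assumption PA.** $D$ is positively associated: $\operatorname{Cov}(F(D),G(D))\ge0$ for all nondecreasing $F$ and $G$.

Nondecreasing functions of independent random variables are associated (Esary, Proschan and Walkup, 1967), so CI implies PA.

**Remark 1.** For a two-valued exposure, $\tau$ is a positive multiple of $\operatorname{Cov}(Y(D),T)$. Every nondecreasing function is a constant plus a nonnegative combination of nondecreasing indicators. Hence PA holds if and only if all nondecreasing two-valued exposures have causal contrasts. The difficulty begins with three values, because an intermediate value constrains $D$ from both sides.

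## 3 Network Exposures

A researcher typically chooses one formula and applies it to every neighborhood in the data. To describe this, let a *configuration* be a finite set of units, each with a type in $\{1,\dots,k\}$, together with undirected links among them. A type may record covariates or distance from the ego.

**Definition 2.** An *exposure formula* is a real function $\phi$ of configurations that is invariant to relabeling the units. The ego's *neighborhood* is a configuration, and $T$ is the value of $\phi$ on the configuration formed by its treated members.

**Definition 3.** A formula is *causal* if all its contrasts are causal, for every neighborhood and every assignment satisfying CI. It is *fully reversible* if, for every $\epsilon>0$, there are a neighborhood, an assignment satisfying CI, a neighbor $j$, and values $t>t'$ such that the outcome $Y(d)=d_j$ has $\tau(t,t')<-1+\epsilon$.

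Full reversibility is the worst failure that (1) permits, and it involves only the simplest spillover. Units outside the neighborhood play no role under CI, since both sides of a coupling can give them the same treatments.

### 3.1 Sign Reversal

Let $T$ be the size of the largest connected group of treated neighbors. Suppose the ego has three neighbors, only 1 and 2 are linked, treatments are fair coin flips, and $Y(d)=d_3$.

The event $T=2$ says nothing about $D_3$. The event $T=1$ consists of five equally likely assignments, three of which treat neighbor 3. Hence
$$
\tau(2,1)=\tfrac12-\tfrac35<0.
$$
This happens although the exposure is monotone and the experiment is a Bernoulli trial. One might hope that another network statistic, or wider bins, would avoid the problem.

### 3.2 Classification Results

**Theorem 1.** *Let $\phi$ be an exposure formula with a single type.*

*(a) If $\phi$ is not fully reversible, then for each of its values $t$ other than a largest one, whether $\phi\ge t$ depends only on the number of treated neighbors.*

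*(b) If $\phi$ takes infinitely many values, then either it is a nondecreasing function of the number of treated neighbors, in which case it is causal, or it is fully reversible.*

The theorem assumes nothing about the functional form of $\phi$. Remark 1 shows that the exception for the largest value is needed.

**Example 1.** The number of links among treated neighbors is fully reversible, and so is the number of triangles. Both remain so however their values are grouped into three or more intervals. The exposure of Section 3.1 remains fully reversible under any grouping into four or more intervals.

With several types, we ask that the formula keep responding to each of them.

**Assumption RESP.** There is an integer $L$ such that, for every configuration and every type, adding $L$ units of that type with suitable links raises $\phi$.

Counts with positive weights and triangle counts satisfy RESP, also after grouping into bins of bounded width. Let $s=(s_1,\dots,s_k)$ list the numbers of treated neighbors of each type, and let $e_b$ be the $b$th unit vector. Given positive integers $m_1,\dots,m_k$, define the *bundle count*
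$$
Q(s)=\sum_{b=1}^k\lfloor s_b/m_b\rfloor .
$$

**Theorem 2.** *Suppose $\phi$ satisfies RESP and is not fully reversible. Then $\phi$ is a nondecreasing function of $s$ alone, and there are positive integers $m_1,\dots,m_k$ such that*
$$
\phi(s+m_ae_a)=\phi(s+m_be_b)\quad\text{for all } s \text{ and all types } a,b. \tag{2}
$$
*Consequently $\psi(Q)\le\phi\le\psi(Q+k)$ for a nondecreasing function $\psi$. Conversely, every nondecreasing function of a bundle count is causal.*

A causal formula satisfying RESP therefore ignores links and treats $m_a$ units of type $a$ as a perfect substitute for $m_b$ units of type $b$. Its only remaining freedom is how it rounds incomplete bundles. This is worth at most $k$ bundles, however large the neighborhood. We do not classify all admissible roundings, but the next section settles the case most common in applications.

## 4 Weighted Count Exposures

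Give the types distinct weights $w_1>\dots>w_k>0$, and group the weighted count into bins of equal width. Measuring weights in units of that width, the formula is
$$
\phi(s)=\Big\lfloor\theta+\sum_{b=1}^kw_bs_b\Big\rfloor \tag{3}
$$
for some offset $\theta\in\mathbb R$. For $k=1$ this is a function of the count.

**Theorem 3.** *Let $k\ge2$. Formula (3) is causal if*

*(i) every $1/w_b$ is an integer, and*

*(ii) among any three distinct weights, the largest is an integer multiple of each of the other two.*

*Otherwise it is fully reversible.*

**Example 2.** Suppose schools are treated independently and the exposure is the number of pupils in nearby treated schools. If schools have 200 or 300 pupils, bins of width 600 give causal contrasts and bins of width 1000 do not. If schools have 100, 200 or 300 pupils, no bin width works.

**Remark 2.** Theorem 2 supplies a repair. In the last case, take width 600 and round within each school size before adding. The result is a bundle count. It is exactly causal and differs from the binned pupil count by at most two bins.

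## 5 Diffuse Exposures

The full reversals above use extreme treatment probabilities, under which the exposure values being compared may be rare. We now show that large reversals require rare values, influential local terms, or long-range dependence. The results concern one given exposure and one given assignment mechanism.

### 5.1 Representation Result

**Assumption SUM.** $T$ is a nondecreasing function of a finite sum $W=\sum_aX_a(D)$, where each $X_a$ is nondecreasing and $\sigma^2=\operatorname{Var}(W)>0$.

The terms may be nonlinear and may share treatments. For market access, $X_a$ is the size of destination $a$ discounted by the cost of reaching it.

Choose any reflexive and symmetric relation $\sim$ on the terms, and read $a\sim b$ as "$a$ is near $b$." Define
$$
\delta=\frac1\sigma\max_a\sum_{b\sim a}\big(X_b(\mathbf 1)-X_b(\mathbf 0)\big),\qquad
\rho=\frac1{\sigma^2}\sum_a\sum_{b\not\sim a}\operatorname{Cov}(X_a,X_b),
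$$
and let $\pi=\min\{P(T=t),P(T=t')\}$. None of these quantities involves outcomes.

**Theorem 4.** *There is a universal constant $C$ such that, under PA and SUM, for every choice of $\sim$ and all $t>t'$,*
$$
\eta(t,t')\le\frac{C(\delta+\rho)}{\pi}.
$$
*Moreover, there is a coupling such that, for every outcome function $Y$ and every $q\in[1,\infty]$,*
$$
\tau(t,t')=E\big[(Y(D_t)-Y(D_{t'}))\,\mathbf 1\{D_t\ge D_{t'}\}\big]+\mathcal B,
$$
$$
|\mathcal B|\le\frac2\pi\big(C(\delta+\rho)\big)^{1-1/q}\,\|Y(D)-EY(D)\|_q .
$$

The first term contains only clean comparisons. If $\delta+\rho\to0$ and $\pi$ stays away from zero, then $\mathcal B$ is negligible relative to the standard deviation of $Y(D)$, whatever form interference takes. The constant that our proof gives is large, so the theorem is best read as a rate.

**Example 3.** For a weighted count under CI, such as a shift-share exposure, take $X_j=w_jD_j$ and let $\sim$ be equality. Then $\rho=0$ and $\delta=\max_jw_j/\sigma$. No arithmetic condition on the weights is needed.

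**Example 4.** For the number of treated triangles under CI, let two triangles be near if they share a unit, so that $\rho=0$. Suppose that each of $N$ neighbors lies in a number of triangles of order $\Delta$, and that treatment probabilities are bounded away from 0 and 1. The linear projection of $W$ has variance of order $N\Delta^2$. Hence $\delta=O(N^{-1/2})$, for sparse and dense networks alike.

Neither term in the bound can be improved.

**Proposition 1.** *There is a constant $c>0$ for which the following examples exist.*

*(a) Weighted counts under CI with $\rho=0$, $\delta$ arbitrarily small, $\pi$ of any order between $\delta$ and $1$, and $\eta\ge c\delta/\pi$.*

*(b) Unweighted counts under PA with $\pi\ge1/8$, both $\rho$ and $\delta/\rho$ arbitrarily small, and $\eta\ge c\rho$.*

### 5.2 Assumption PA

**Experimental Data.** Suppose clusters draw independent saturation levels, and unit $j$ is treated if an independent uniform $U_j$ falls below its cluster's level. Treatments are nondecreasing in the levels and in the variables $-U_j$, so PA holds. For a weighted count, let two units be near if they share a cluster. Then $\rho=0$, and $\delta$ is the largest total weight of one cluster divided by $\sigma$. The exposure may cross cluster boundaries.

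**Observational Data.** Leung (2024) obtains independence from a selection game of incomplete information. Consider instead complete information, where an equilibrium satisfies
$$
D_j=\mathbf 1\{v_j(D_{-j})+\varepsilon_j>0\}\quad\text{for all } j.
$$
Let the $v_j$ be nondecreasing and the $\varepsilon_j$ independent, and suppose the least equilibrium is played. It is reached by iterating best responses from $\mathbf 0$, so it is nondecreasing in $\varepsilon$ (Milgrom and Roberts, 1990). Thus PA holds for peer effects of any strength.

For instance, place the units on a planar grid, let $W$ count the treated among $N$ of them, and bound treatment probabilities away from 0 and 1. Under PA, $\sigma^2$ is at least of order $N$. If "near" means within distance $r$, then
$$
\delta=O(r^2/\sqrt N),\qquad \rho=O\Big(\max_j\sum_{l:\,|l-j|>r}\operatorname{Cov}(D_j,D_l)\Big).
$$
For bins of fixed probability, the forbidden share therefore vanishes whenever covariances are uniformly summable. It is $O(N^{-1/2}\log^2N)$ if they decay exponentially.

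## 6 Conclusion

Leung's theorem for counts is close to the most that can hold exactly. Apart from the top value, a formula with one type cannot use the links among treated neighbors. A formula that keeps responding to several types must be a bundle count up to rounding.

The approximate statement is much more general. Positive association is exactly the condition that makes all monotone two-valued exposures causal. It also makes every contrast between well-populated bins nearly causal, provided the exposure is a sum of many small monotone terms with little long-range covariance. Researchers with small neighborhoods or a few dominant neighbors have reason to report counts, bundle counts or binary exposures. Those with diffuse exposures have much more freedom.

## Appendix A: Supporting Lemmas

In Lemmas A.1–A.4, $\phi$ is a formula that is not fully reversible. We identify an assignment with its set of treated neighbors and write $S+u$ and $S-u$ for adding and removing a unit.

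Fix sets $S\subseteq Z$ in some neighborhood and real *scores* $c_j$ for $j\in Z\setminus S$. Call $R$ *optimal for $t$ in $[S,Z]$* if it maximizes $\sum_{j\in R\setminus S}c_j$ subject to $S\subseteq R\subseteq Z$ and $\phi(R)=t$.

**Lemma A.1.** *If $t>t'$ are both attained in $[S,Z]$, then no unit belongs to every set optimal for $t'$ and to no set optimal for $t$.*

*Proof.* Take $Z$ as the neighborhood and give each unit of $S$ the score $1+\sum_{j\in Z\setminus S}|c_j|$. The optimal sets are then the maximizers of total score among all subsets of $Z$ with the given value.

Treat units independently with log-odds $\beta c_j$. As $\beta\to\infty$, the conditional law given either value concentrates on its optimal sets. For a unit $j$ as in the statement, $Y(d)=d_j$ would give $\tau(t,t')\to-1$. ∎

If distinct sets have distinct scores, the lemma says that the optimal sets are nested. We call such scores generic.

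**Lemma A.2.**

*(a) $\phi(S+u)\ge\phi(S)$, and no value of $\phi$ lies strictly between the two.*

*(b) Let $S\subseteq Z$ and $u\notin Z$, with $\phi(S)<\phi(S+u)<\phi(Z)$. Then $\phi(Z-w+u)\ge\phi(Z)$ for some $w\in Z\setminus S$.*

*(c) Let $S\subseteq Z$ and $u\notin Z$, with $\phi(S+u)=\phi(S)$ and $\phi(S+w)>\phi(S)$ for all $w\in Z\setminus S$. Then $\phi(Z+u)=\phi(Z)$.*

*Proof.* (a) Lemma A.1 in $[S,S+u]$ gives the inequality. Suppose $\phi(S)<t<\phi(S+u)$ for a value $t$. Enlarge the neighborhood by a disjoint configuration with value $t$, and use generic scores that are positive exactly on $S$. Among all subsets, $S$ is optimal for its own value. By nesting, some $Z\supseteq S$ has value $t$, and $u\notin Z$ by monotonicity.

Now work in $[S,Z+u]$ with generic scores that are positive only at $u$. The set $S+u$ is optimal for its value, so the optimal set for $t$ lies between $S$ and $S+u$. This is impossible.

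(b) If there is no such $w$, every set in $[S,Z+u]$ with value $\phi(Z)$ contains $Z$. Give $u$ the score $-1$ and the other units the score $-2$. Then $S+u$ and $Z$ are uniquely optimal for their values, contradicting Lemma A.1.

(c) We may assume $Z\ne S$, so that $\phi(Z)>\phi(S)$. Give $u$ the score $1$ and the other units the score $2$. The only sets in $[S,Z+u]$ with value $\phi(S)$ are $S$ and $S+u$, so $S+u$ is uniquely optimal for that value. If $\phi(Z+u)>\phi(Z)$, then $Z$ is uniquely optimal for $\phi(Z)$, contradicting Lemma A.1. ∎

By (a), every value below $\phi(S)$ occurs when the members of $S$ are added one at a time. We can therefore *normalize* $\phi$ by relabeling its values $0,1,2,\dots$ in increasing order. Then $\phi(\emptyset)=0$, and adding a unit raises $\phi$ by 0 or 1.

**Lemma A.3.** *Let $\phi$ be normalized. Suppose two configurations differ only in the link between units $x$ and $y$ and have different values. Then the values are $a$ and $a+1$ for some $a$. Moreover, for the type of $x$ or the type of $y$, no configuration of that type alone has value $a+2$ or more.*

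*Proof.* Let $B$ be the set of the other units and $a$ the smaller value. Both configurations contain $B+x$ and $B+y$. Since steps are 0 or 1, we have $\phi(B+x)=\phi(B+y)=a$, and the larger value is $a+1$. Suppose, for a contradiction, that each of the two types can reach $a+2$ alone.

An *$x$-copy* is a unit outside $B$ with the type of $x$ and the same links to $B$. Define $y$-copies in the same way. Links among copies are ours to choose. For a set $M$ of copies put $F(M)=\phi(B\cup M)-a$. We apply Lemma A.2 to $F$, leaving $B$ implicit.

A single copy has $F=0$. Call a pair of copies *active* if it has $F=1$ and *inactive* if it has $F=0$. By choosing their link, we can make an $x$-copy and a $y$-copy active or inactive. By our supposition, there are sets of copies of either single kind with $F\ge2$.

*Case 1: two copies of the same kind can be inactive.* By symmetry let them be $x$-copies. Let $M$ be a set of $y$-copies, each active with an $x$-copy $x_0$, such that $F(M+x_0)\ge2$. Choose $M$ and its links to minimize $|M|$. Then $|M|\ge2$, so we can pick distinct $y_0,z\in M$.

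Add an $x$-copy $x_1$ that is inactive with $x_0$ and $y_0$ and active with the rest of $M$. Apply Lemma A.2(b) with $S=\{z\}$, $u=x_1$ and $Z=M+x_0$. It gives $w\in M+x_0$ with $F(M+x_0+x_1-w)\ge2$.

- If $w=x_0$, Lemma A.2(c) with $S=\{x_1\}$ and $u=y_0$ gives $F(M-y_0+x_1)\ge2$.
- If $w\in M$, Lemma A.2(c) with $S=\{x_0\}$ and $u=x_1$ gives $F(M-w+x_0)\ge2$.

Both conclusions contradict minimality.

*Case 2: two copies of the same kind are always active.* Let $M$ be a smallest set of copies, of any kinds and with any links, such that $F(M)\ge2$. Then $|M|\ge3$.

We first arrange that $M$ contains an inactive pair. Two of its members are of the same kind, say two $y$-copies. Let $z$ be a third member. Add an $x$-copy $u$ that is inactive with those two and active with $z$. Lemma A.2(b) with $S=\{z\}$ gives a set $M-w+u$ of the same size with $F\ge2$, and this set contains an inactive pair.

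So assume that $M$ contains an inactive pair, necessarily an $x$-copy $x_0$ and a $y$-copy $y_0$. Add an $x$-copy $x_1$ that is inactive with $y_0$ and active with all other members of $M$. Then $F(\{x_0,y_0\})=0$ and $F(\{x_0,y_0,x_1\})=1$.

Lemma A.2(b) with $S=\{x_0,y_0\}$ gives $w\in M\setminus\{x_0,y_0\}$ with $F(M-w+x_1)\ge2$. Lemma A.2(c) with $S=\{x_1\}$ and $u=y_0$ then gives $F(M-w-y_0+x_1)\ge2$. This set is smaller than $M$, a contradiction. ∎

**Lemma A.4.** *Let $\phi$ be normalized, satisfy RESP, and depend only on $s$. For every $t\ge1$ and type $b$, there is $m_b^t\in\{1,\dots,L\}$ with the following properties.*

*(a) Whenever $\phi(s)<t$, exactly $m_b^t$ integers $r\ge0$ satisfy $\phi(s+re_b)=t$.*

*(b) For all $s$, $\phi(s)\ge t$ if and only if $\phi(s+m_b^te_b)\ge t+1$.*

*Proof.* Let $\nu_t(s)$ be the least $r\ge0$ with $\phi(s+re_b)\ge t$, and let $\omega(s)=\nu_{t+1}(s)-\nu_t(s)$. Put $m_b^t=\omega(0)$. It is at least 1 because steps are 0 or 1, and at most $L$ by RESP.

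Suppose $\phi(s)<t$ and $s'=s+e_a$. Set
$$
\alpha=\nu_t(s)-\nu_t(s'),\qquad \alpha'=\nu_{t+1}(s)-\nu_{t+1}(s'),
$$
so that $\omega(s')-\omega(s)=\alpha-\alpha'$. Let $S$ have type counts $s$. Let $Z$ add to $S$ one unit $u$ of type $a$ and $\nu_{t+1}(s)$ further units of type $b$.

Suppose $\alpha>\alpha'$. Give the further units the score $-1$ and give $u$ the score $-(\alpha+\alpha')/2$. Including $u$ saves $\alpha$ further units at value $t$ and $\alpha'$ at value $t+1$. So $u$ is in every set optimal for $t$ and in none optimal for $t+1$, contradicting Lemma A.1. Thus $\omega(s')\le\omega(s)$.

Suppose $\alpha<\alpha'$ and $\phi(s')<t$. Reverse the signs of all scores. Including $u$ now displaces $\alpha$ further units at value $t-1$ and $\alpha'$ at value $t$. So $u$ is in every set optimal for $t-1$ and in none optimal for $t$, again a contradiction.

Hence $\omega=m_b^t$ on $\{\phi<t\}$, which is (a). In particular $\phi(s)<t$ implies $\nu_{t+1}(s)>m_b^t$.

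If instead $\phi(s)\ge t$, take a minimal $s'\le s$ with $\phi(s')\ge t$. Then $\nu_{t+1}(s')=\omega(s')\le m_b^t$, and monotonicity gives $\phi(s+m_b^te_b)\ge t+1$. This proves (b). ∎

A nonnegative kernel $K$ on $\mathbb Z^2$ is TP$_2$ if $K(i,t)K(i',t')\ge K(i,t')K(i',t)$ whenever $i<i'$ and $t<t'$. We use three standard facts (Karlin, 1968).

- A probability mass function $p$ is log-concave, with no gaps in its support, if and only if $p(i-r)$ is TP$_2$ in $(r,i)$.
- Matrix products of TP$_2$ kernels are TP$_2$. In particular, convolution preserves log-concavity.
- The nonzero rows of a TP$_2$ kernel, once normalized, are stochastically increasing.

Call an integer statistic of a block of treatments *regular* if its law is log-concave and the conditional law of the block is stochastically increasing in it. A single treatment is regular, and so is a constant. By (1), under CI every nondecreasing function of a regular statistic has causal contrasts. The next lemma is Efron's theorem when $a=b=1$.

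**Lemma A.5.** *Let $U$ and $V$ be regular statistics of independent blocks. For all positive integers $a,b$ and all real $\theta$, the statistic $H=\lfloor\theta+U/a+V/b\rfloor$ is regular for the union of the blocks.*

*Proof.* Let $p$ be the law of $U$, and put
$$
\gamma(i)=\lfloor b\theta+bi/a\rfloor,\qquad G(x)=P(x\le V<x+b).
$$
The sequence $G$ is log-concave, since it is a convolution of log-concave sequences. Given $U=i$, the event $H=t$ says that $V$ lies in the window of $b$ integers starting at $tb-\gamma(i)$. Its probability $K(i,t)=G(tb-\gamma(i))$ is TP$_2$.

Since $\gamma(i+a)=\gamma(i)+b$, we have $K(i+a,t+1)=K(i,t)$. Therefore
$$
P(H=t-r)=\sum_ip(i-ra)K(i,t).
$$
The right side is TP$_2$ in $(r,t)$, so $H$ is log-concave.

Let $t$ and $t+1$ be in the support of $H$. The laws proportional to
$$
p(i)K(i,t),\qquad p(i)K(i,t+1),\qquad p(i-a)K(i,t+1)
$$
are stochastically increasing, by TP$_2$. They are the laws of $U$ given $H=t$, of $U$ given $H=t+1$, and of $U+a$ given $H=t$. The quantile coupling thus satisfies $U_t\le U_{t+1}\le U_t+a$.

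It follows that $(t+1)b-\gamma(U_{t+1})\ge tb-\gamma(U_t)$. The window for $V$ moves weakly to the right, so we can also couple $V_t\le V_{t+1}$. Given $(U,V)$ the two blocks are independent, and regularity lets us couple each of them monotonically. ∎

For the last lemma, assume PA and SUM. Center the terms and rescale so that $\sigma=1$, and suppose $\delta\le1$. Let $\xi$ be standard normal, and put
$$
\kappa=\sup_w|P(W\le w)-P(\xi\le w)|,\qquad \ell=32\delta.
$$
Call a continuous piecewise linear function $g$ *admissible* if $|g|\le1$, $Eg(\xi)=0$, $|g'|\le1/\ell$, and $g'$ vanishes outside four intervals of length $\ell$.

**Lemma A.6.** *Let $g$ be admissible and let $Y=Y(D)$ be nondecreasing with values in $[0,1]$. Suppose that $Y\equiv1$, or that $g$ is nonpositive to the left of some point and nonnegative to its right. Then*
$$
E[Yg(W)]\ge-(4\rho+49\delta+\kappa/2).
$$

*Proof.* Let $Z_a=\sum_{b\sim a}X_b$. Both $Z_a$ and $W-Z_a$ are nondecreasing in $D$, and $\sum_{b\sim a}|X_b|\le\delta$ everywhere.

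*Step 1: a moment bound.* Let $r$ be 1-Lipschitz with $r(0)=0$, and let $R=\sum_aX_ar(Z_a)$. We claim that
$$
|ER|\le1,\qquad \operatorname{Var}(R)\le4\delta^2. \tag{A.1}
$$
The functions $Z_a\pm r(Z_a)$ are nondecreasing. So PA gives
$$
|ER|\le\sum_a\operatorname{Cov}(X_a,Z_a)=1-\rho\le1.
$$
Write $\Delta$ for the increment from $d$ to some $d'\ge d$. By symmetry of $\sim$,
$$
|\Delta R|\le\sum_a\big(\delta\,\Delta X_a+|X_a(d)|\,\Delta Z_a\big)\le2\delta\,\Delta W.
$$
Hence $2\delta W+R$ and $2\delta W-R$ are nondecreasing. Their covariance is $4\delta^2-\operatorname{Var}(R)$, which is nonnegative by PA.

*Step 2: the Stein identity.* Let
$$
f(w)=e^{w^2/2}\int_w^\infty g(x)e^{-x^2/2}\,dx,
$$
so that $g(w)=wf(w)-f'(w)$. Since $|g|\le1$ and $Eg(\xi)=0$, the usual Mills ratio bounds give $|f|\le2$ and $|wf(w)|\le1$. Thus
$$
|f'|\le2,\qquad |f''(w)|\le2+2|w|+|g'(w)|.
$$
Under the sign condition on $g$, we also have $f\ge0$.

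Put $r_s(z)=(z-s)_+$ for $s\ge0$ and $r_s(z)=(s-z)_+$ for $s<0$. For $|z|\le\delta$, Taylor's formula reads
$$
f(w)=f(w-z)+zf'(w)-\int_{-\delta}^{\delta}r_s(z)f''(w-s)\,ds.
$$
Take $w=W$ and $z=Z_a$, multiply by $YX_a$, and sum over $a$. With $R_s=\sum_aX_ar_s(Z_a)$,
$$
\begin{aligned}
E[Yg(W)]={}&\sum_aE[X_aYf(W-Z_a)]+E\Big[Yf'(W)\Big(\sum_aX_aZ_a-1\Big)\Big]\\
&-\int_{-\delta}^\delta E[Yf''(W-s)R_s]\,ds .
\end{aligned}
$$

*Step 3: the three terms.* In both cases of the lemma, $Yf(W-Z_a)+2(W-Z_a)$ is nondecreasing in $D$. Indeed, an increase in $Y$ is either absent or multiplied by $f\ge0$, and $f$ is 2-Lipschitz. By PA, the first term is at least
$$
-2\sum_a\operatorname{Cov}(X_a,W-Z_a)=-2\rho.
$$

The sum $\sum_aX_aZ_a$ has mean $1-\rho$. By (A.1), the second term is at most $2(\rho+2\delta)$ in absolute value.

For the third term, (A.1) and Cauchy–Schwarz give $E[(2+2|W-s|)|R_s|]\le6\cdot3$. An interval of length $\ell$ contains $W$ with probability at most $\ell+2\kappa$. Using $|R_s|\le1+|R_s-ER_s|$,
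$$
E\big[|g'(W-s)||R_s|\big]\le\frac{4(\ell+2\kappa)}{\ell}+\frac{2\delta}{\ell}.
$$
The third term is therefore at most $2\delta(22+8\kappa/\ell+2\delta/\ell)\le45\delta+\kappa/2$ in absolute value. Adding the three bounds proves the lemma. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Suppose $\phi$ is not fully reversible, and normalize it. There is one type, so by Lemma A.3 changing a link can only move $\phi$ between a largest value and the value just below it. Any two configurations of the same size differ by a sequence of link changes. This proves (a).

If $\phi$ has infinitely many values, its normalization has no largest value. So $\phi$ is a function of the count, and it is nondecreasing by Lemma A.2(a). Conversely, the count is regular by Lemma A.5, so its nondecreasing functions are causal. This direction is Theorem 1 of Leung (2024). ∎

**Proof of Theorem 2.** Normalize $\phi$. By RESP, each type alone reaches arbitrarily large values. Lemma A.3 then shows that links never matter, so $\phi$ is a nondecreasing function of $s$.

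The vectors $(m_1^t,\dots,m_k^t)$ of Lemma A.4 lie in a finite set. Let $(m_1,\dots,m_k)$ be one that occurs for infinitely many $t$. Fix a value $r\ge1$, choose such a $t\ge r$, and put $z=\sum_{j=r}^{t-1}m_1^je_1$. Repeated use of Lemma A.4(b) gives
$$
\begin{aligned}
\phi(s+m_ae_a)\ge r&\iff\phi(s+m_ae_a+z)\ge t\\
&\iff\phi(s+m_ae_a+m_be_b+z)\ge t+1 .
\end{aligned}
$$
The last condition is symmetric in $a$ and $b$. Since $r$ was arbitrary, (2) follows.

Let $\psi(j)=\phi(jm_1e_1)$. By (2), $\phi=\psi(Q)$ whenever each $s_b$ is a multiple of $m_b$. Rounding every $s_b$ down and then up to such a multiple gives $\psi(Q)\le\phi\le\psi(Q+k)$.

For the converse, each $s_b$ is regular. If $V$ is an integer, then $\lfloor s_b/m_b\rfloor+V=\lfloor s_b/m_b+V\rfloor$. So $Q$ is regular by Lemma A.5 and induction on $k$. ∎

**Proof of Theorem 3.**

*Sufficiency.* Put $m_b=1/w_b$ and $m_0=1$. By (i) and (ii), $m_{j-1}$ divides $m_j$ for $1\le j\le k-2$, and $m_{k-2}$ divides both $m_{k-1}$ and $m_k$. Define
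$$
H_j=\Big\lfloor m_j\Big(\theta+\sum_{b>j}s_b/m_b\Big)\Big\rfloor,\qquad 0\le j\le k-2.
$$
Lemma A.5 applied to $s_{k-1}$ and $s_k$ shows that $H_{k-2}$ is regular. Also
$$
H_{j-1}=\Big\lfloor\frac{s_j+H_j}{m_j/m_{j-1}}\Big\rfloor .
$$
By Lemma A.5 and downward induction, $H_0=\phi$ is regular.

For the rest of the proof, suppose that $\phi$ is not fully reversible. It satisfies RESP.

*Necessity of (i).* By (2), $\lfloor\theta+jm_aw_a\rfloor=\lfloor\theta+jm_bw_b\rfloor$ for all $j\ge0$. Hence $m_aw_a=m_bw_b$, and the weights have a greatest common divisor $w_0>0$.

Fix $b$ and let $r=w_b/w_0$. The lattice $\Lambda=\theta+w_0\mathbb Z$ splits into $r$ progressions with step $w_b$, and each contains a point of the form $\theta+\sum_aw_as_a$. By Lemma A.4(a), for all large $j$ the bin $[j,j+1)$ contains equally many points of each progression. So $r$ divides $|\Lambda\cap[j,j+1)|$.

These cardinalities equal $\lfloor1/w_0\rfloor$ or $\lceil1/w_0\rceil$, and their long-run average is $1/w_0$. For $b=1$ we have $r\ge2$, so two consecutive integers cannot both occur for large $j$. Thus they equal $1/w_0$. It follows that $1/w_b=(1/w_0)/r$ is an integer for every $b$.

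*Necessity of (ii).* Take distinct types $a,b,c$, and put $\alpha=w_a/w_c$, $\beta=w_b/w_c$ and $m=1/w_c$. We show that
$$
\lfloor\alpha\rfloor\ne\lfloor\beta\rfloor\quad\Longrightarrow\quad\alpha\text{ or }\beta\text{ is an integer}. \tag{B.1}
$$

On configurations of these three types,
$$
\phi=\lfloor(s_c+g)/m\rfloor,\qquad g=\lfloor m\theta+\alpha s_a+\beta s_b\rfloor.
$$
Fix a set $S$ of units of types $a$ and $b$, a further unit $u$ of type $a$, and a further unit $v$ of type $b$. For $R\subseteq\{u,v\}$, let $g_R$ be the value of $g$ on $S\cup R$. Put $\zeta=g_u+g_v-g_\emptyset-g_{uv}$.

We claim that $\zeta=0$ or $g_u=g_v$. Suppose instead that $\zeta\ne0$ and, without loss of generality, that $g_u>g_v$. Let $\lambda=\operatorname{sign}\zeta$, and use the scores
$$
c_u=|\zeta|/2-\lambda(g_u-g_\emptyset),\qquad c_v=|\zeta|/2-\lambda(g_v-g_\emptyset).
$$
The objective $\lambda(g_R-g_\emptyset)+\sum_{j\in R}c_j$ equals $|\zeta|/2$ at both singletons and 0 at the other two sets. For small $\epsilon>0$, its unique maximizer is therefore $\{v\}$ when the coefficient of $g_R$ is changed to $\lambda-\epsilon$, and $\{u\}$ when it is changed to $\lambda+\epsilon$.

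Choose $t'$ with $t'm>g_{uv}$, and add $N=(t'+1)m-g_\emptyset$ units of type $c$ with score $-(\lambda-\epsilon)$. Choose $t$ with $tm-g_{uv}>N$, and add a large supply of units of type $c$ with the lower score $-(\lambda+\epsilon)$. Optimal sets use the first batch before the second.

Given $R$, a value $j$ requires between $jm-g_R$ and $jm-g_R+m-1$ units of type $c$. Up to constants not depending on $R$, their best total score is thus $(\lambda-\epsilon)g_R$ at $j=t'$ and $(\lambda+\epsilon)g_R$ at $j=t$. So $v$ is in every set optimal for $t'$ and in none optimal for $t$. This contradicts Lemma A.1 and proves the claim.

If $\zeta\ne0$, the two increments of $g$ due to $u$ differ, so they are $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+1$. Those due to $v$ are likewise $\lfloor\beta\rfloor$ and $\lfloor\beta\rfloor+1$. By the claim $g_u=g_v$, so the two pairs coincide. Under the hypothesis of (B.1), we conclude that $\zeta=0$ for every $S$.

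Modulo 1, the numbers $x=m\theta+\alpha s_a+\beta s_b$ form a finite set of equally spaced points on a circle. The identity $\zeta=0$ says that the subset where $\lfloor x+\alpha\rfloor-\lfloor x\rfloor=\lfloor\alpha\rfloor+1$ is invariant under rotation by $\beta$. If $\alpha$ is not an integer, this subset is a nonempty proper arc of consecutive points. No nontrivial rotation preserves such an arc, so $\beta$ is an integer. This proves (B.1).

Finally, take three weights $w>w'>w''$. Applying (B.1) with $w_c=w'$ shows that $w/w'$ is an integer, necessarily at least 2. Then $w/w''>w'/w''+1$, so (B.1) applies with $w_c=w''$. Either of its conclusions makes $w/w''$ an integer. ∎

**Proof of Theorem 4.** The first bound is trivial if $\delta>1$. Otherwise use the notation of Lemma A.6, and write $e=4\rho+49\delta+\kappa/2$.

Let $h$ fall linearly from 1 to 0 over an interval of length $\ell$ and be constant on either side. Apply the lemma with $Y\equiv1$ and $g=\pm(h-Eh(\xi))$ to get $|Eh(W)-Eh(\xi)|\le e$. The indicator of a half-line lies between two such functions, so $\kappa\le e+\ell$. Hence
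$$
\kappa\le8\rho+162\delta .
$$
Both $e$ and $\epsilon:=2\ell+4\kappa$ are therefore at most universal multiples of $\delta+\rho$. We may assume $\pi>2\epsilon$, since otherwise the bound is again trivial.

The events $T=t'$ and $T=t$ have the form $W\in I_0$ and $W\in I_1$, for disjoint intervals with $I_0$ to the left of $I_1$. For $j=0,1$ define
$$
h_j(w)=\min\{1,\operatorname{dist}(w,I_j^c)/\ell\},\qquad p_j=P(W\in I_j),\qquad \tilde p_j=Eh_j(\xi).
$$
Then $|p_j-\tilde p_j|\le\epsilon$ and $E|h_j(W)-\mathbf 1\{W\in I_j\}|\le\epsilon$. In particular $\tilde p_j\ge\pi/2$. For any $Y$ with values in $[0,1]$,
$$
\Big|\frac{E[Yh_j(W)]}{\tilde p_j}-E[Y\mid W\in I_j]\Big|\le\frac{2\epsilon}{\tilde p_j}\le\frac{4\epsilon}\pi .
$$

The function $g=\frac\pi2(h_1/\tilde p_1-h_0/\tilde p_0)$ is admissible and satisfies the sign condition of Lemma A.6. For every nondecreasing $Y$ with values in $[0,1]$, we obtain
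$$
\tau(t,t')\ge-\frac{2e+8\epsilon}{\pi}.
$$
By (1), this proves the bound on $\eta$.

For the second statement, take a coupling that attains $\eta$, and let $\bar Y=Y-EY(D)$. Then
$$
\mathcal B=E\big[(\bar Y(D_t)-\bar Y(D_{t'}))\mathbf 1\{D_t\not\ge D_{t'}\}\big].
$$
Each of $D_t$ and $D_{t'}$ has density at most $1/\pi$ with respect to the law of $D$. Hölder's inequality gives $|\mathcal B|\le2\pi^{-1/q}\|\bar Y(D)\|_q\,\eta^{1-1/q}$. Substituting the bound on $\eta$ completes the proof. ∎

**Proof of Proposition 1.** Let $S$ count the treated among $N$ units assigned by fair coins, where $N$ is an even perfect square. In both examples the terms are the contributions of single units, and $\sim$ is equality.

(a) Add a unit 0 with its own fair coin, and let $W=2S+D_0$ and $Y=D_0$. Then $\rho=0$ and $\delta$ is of order $N^{-1/2}$.

For an integer $0\le r<\sqrt N$, let $t'$ and $t$ correspond to the bins $[N-2r-1,N-1]$ and $[N,N+2r]$. Write $b_j=P(S=N/2+j)$. Pairing each even value of $W$ with the next odd value gives
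$$
E[Y\mid T=t']=\frac12+\frac{b_{r+1}}{4P(T=t')},\qquad E[Y\mid T=t]=\frac12-\frac{b_r}{4P(T=t)}.
$$
For $|j|\le\sqrt N$, the probability $b_j$ is of order $N^{-1/2}$. So $\pi$ is of order $(r+1)/\sqrt N$, and $\eta\ge b_{r+1}/(4\pi)\ge c\delta/\pi$.

(b) Add $\sqrt N$ units that all receive the same treatment $V\sim\mathrm{Bernoulli}(p)$, independent of the rest. Assumption PA holds. Let $W$ be the total count and $Z=(2S-N)/\sqrt N$, so that $W$ is an increasing affine function of $Z+2V$.

Let $Y=\mathbf 1\{Z>0\}$. Let $t'$ and $t$ correspond to $Z+2V\in(0,1]$ and $Z+2V\in(1,2]$. Put $A=P(0<\xi\le1)\approx0.341$ and $B=P(1<\xi\le2)\approx0.136$.

As $N\to\infty$, we have $\delta\to0$, while $\rho$ tends to a positive limit that is at most $4p(1-p)$. Both bins have limiting probability at least $B>1/8$. By the central limit theorem,
$$
-\tau(t,t')\to\frac{pA}{pA+(1-p)B}-\frac{pB}{pB+(1-p)A}\ge p(1-p)\Big(1-\frac{B^2}{A^2}\Big).
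$$
Hence $\eta\ge\rho/5$ for large $N$. Taking $p$ small and then $N$ large gives the claim. ∎
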